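\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eop}{\hfill$\square$}

\title{\bf A short proof of the infimum formulas for the Laplace
distribution and Student's $t$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For $y>0$, Hu, Hu, Huang and Li determined the infima of
$P(X\le yE(X))$, $P(|X-E(X)|\le y\sqrt{\Var(X)})$ and
$P(|X-E(X)|\ge y\sqrt{\Var(X)})$ over the Laplace distributions and over
Student's $t$ distributions with an integer number $v\ge3$ of degrees of
freedom. Their proof for the $t$ distribution relies on long Taylor
estimates. We give a short self-contained proof in which, after one change
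of variable, the sign of a linear function takes the place of all these
estimates. The result is also sharper. The second infimum over the $t$
distributions equals the Gaussian value exactly when $y\le\sqrt3$, and the
finite minima in the formulas run over much shorter ranges.
\end{abstract}

\section{Introduction and main results}

This note gives a new proof of the results of Hu, Hu, Huang and Li
\cite{HHHL26} on three extremal probabilities. The questions originate in
three conjectures, all of them now proved.

{\bf Chv\'atal's conjecture} says that, for fixed $n\ge2$, a binomial
variable with $n$ trials and integer mean $m$ is least likely to be at most
its mean when $m$ is nearest to $2n/3$; see Janson \cite{Jan21}, Barabesi
et al.\ \cite{BPR23} and Sun \cite{Sun21}. The other two concern a weighted
sum $S$ of independent symmetric signs, normalized to have variance one.
{\bf Tomaszewski's conjecture}, $P(|S|\le1)\ge1/2$, is a theorem of Keller
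and Klein \cite{KK22}. {\bf Hitczenko--Kwapie\'n's conjecture},
$P(|S|\ge1)\ge7/32$, is a theorem of Hollom and Portier \cite{HP23}.

The analogous questions for a parametric family $\{X_\alpha\}$ with finite
variances ask for the following functions of $y>0$:
\begin{align*}
C(y)&:=\inf_\alpha P\bigl(X_\alpha\le yE(X_\alpha)\bigr),\\
T(y)&:=\inf_\alpha P\bigl(|X_\alpha-E(X_\alpha)|\le y\sqrt{\Var(X_\alpha)}\bigr),\\
H(y)&:=\inf_\alpha P\bigl(|X_\alpha-E(X_\alpha)|\ge y\sqrt{\Var(X_\alpha)}\bigr).
\end{align*}
A list of the families treated so far can be found in \cite{HHHL26}. The
works closest to this note are these.

\begin{itemize}
\item Sun, Hu and Sun \cite{SHS24} found $T(1)$ for several families, among
them the {\it Laplace} and {\it Student's $t$ distributions}. For the latter
they compared $v$ with $v+2$ degrees of freedom. We take this strategy from
them.

\item Hu, Song and Tan \cite{HST24} used the same comparison to express
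$H(y)$ for the {\it $t$ distribution} as a finite minimum when
$0<y<\sqrt6/2$.

\item Zhou, Lu and Hu \cite{ZLH24} found $C(y)$, $0<y\le1$, for the
{\it $F$ distribution}, by combining the classical recurrence of the
incomplete beta function with a monotonicity bound on an integrand. The
square of a $t$ variable is an $F$ variable, so their Lemma 2.2 contains the
case $y\le1$ of Lemma \ref{key} below. Our proof of that lemma has the same
outline, in a different variable.

\item Hu, Hu, Huang and Li \cite{HHHL26} obtained all three functions, for
every $y>0$, for the {\it Laplace} and {\it $t$ distributions}, and
identified $y=\sqrt3$ as the critical value for the latter. For $y\le1$ they
rely on an inequality from \cite{SHS24}. For $y>1$ they prove five lemmas by
expansions in $1/v$ with explicit remainders, and $y=\sqrt3$ requires an
expansion of higher order.
\end{itemize}

{\it Our aim is to derive the theorems of \cite{HHHL26} from an exact
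computation that is the same for all $y>0$.}

The Laplace case is elementary and is included for completeness. For
$\mu\in\mathbb R$ and $b>0$, write $X_{\mu,b}$ for a variable with density
$e^{-|x-\mu|/b}/(2b)$. Its mean is $\mu$ and its variance is $2b^2$.

\begin{thm}[{\cite[Theorem 1.1]{HHHL26}}]\label{laplace}
For the family $\{X_{\mu,b}\}$ and every $y>0$:\\
(i) $C(y)$ equals $\frac12$ if $y=1$, and $0$ otherwise;\\
(ii) $T(y)=1-e^{-\sqrt2y}$;\\
(iii) $H(y)=e^{-\sqrt2y}$.
\end{thm}

From now on $v\ge3$ is an integer, and $X_v$ has the $t$ distribution with
$v$ degrees of freedom. Its density is
\[
f_v(x)=\frac{c_v}{\sqrt v}\Bigl(1+\frac{x^2}{v}\Bigr)^{-\frac{v+1}{2}},
\qquad
c_v:=\frac{\Gamma(\frac{v+1}{2})}{\sqrt\pi\,\Gamma(\frac v2)},
\]
its mean is $0$ and its variance is $v/(v-2)$. Let $F_v$ be its
distribution function and $\Phi$ the standard normal one. For fixed $y>0$,
put
\[
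J_v:=P\Bigl(|X_v|\le y\sqrt{\tfrac{v}{v-2}}\Bigr)
=2F_v\Bigl(y\sqrt{\tfrac{v}{v-2}}\Bigr)-1,
\qquad J_\infty:=2\Phi(y)-1.
\]
For $y>\sqrt3$, put also
\[
N(y):=\Bigl\lceil\frac{2y^2}{y^2-3}\Bigr\rceil .
\]
The fraction exceeds $2$, so $N(y)\ge3$.

\begin{thm}\label{student}
For the family $\{X_v:v=3,4,\dots\}$ and every $y>0$:\\[4pt]
(i) $C(y)=\frac12$;\\[4pt]
(ii) $T(y)=\begin{cases}
J_\infty,& 0<y\le\sqrt3,\\
\min\{J_v:3\le v\le N(y)+1\},& y>\sqrt3,
\end{cases}$\\[4pt]
and $T(y)<J_\infty$ in the second case;\\[4pt]
(iii) $H(y)=\begin{cases}
\min\{1-J_3,\,1-J_4\},& 0<y\le\sqrt3,\\
\min\bigl(\{1-J_v:3\le v<N(y)\}\cup\{1-J_\infty\}\bigr),& y>\sqrt3.
\end{cases}$
\end{thm}

For $y\le1$ these are the formulas of \cite[Theorem 1.3]{HHHL26}. For $y>1$
that theorem has minima over $3\le v\le M(y)$, where $M(\sqrt3)=1321$ and
otherwise
\begin{equation}\label{cutoff}
M(y)=\lfloor v_0(y)\rfloor+3,\qquad
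v_0(y)=\max\Bigl\{V_3,\ \frac{2C_3}{|y^2-3|}+1\Bigr\}.
\end{equation}
Here $C_3=\frac{13}{3}y^4+18y^2+2C_2+11$, and $C_2$, $V_3$ are explicit
positive functions of $y$, defined in \cite[(1.1)]{HHHL26}, whose values
play no role for us. The next statement is the remaining part of that
theorem.

\begin{cor}\label{original}
If $1<y\le\sqrt3$, then
\[
T(y)=\min\Bigl\{\min_{3\le v\le M(y)}J_v,\ J_\infty\Bigr\},\qquad
H(y)=\min_{3\le v\le M(y)}(1-J_v).
\]
If $y>\sqrt3$, then
\[
T(y)=\min_{3\le v\le M(y)}J_v,\qquad
H(y)=\min\Bigl\{\min_{3\le v\le M(y)}(1-J_v),\ 1-J_\infty\Bigr\}.
\]
\end{cor}

\begin{rem}
For one, two and three standard deviations, Theorem \ref{student} compares
with \cite[Remark 1.4]{HHHL26} as follows.

(i) The formulas known for $y=1$ stay valid up to and including $y=\sqrt3$.

(ii) Since $N(2)=8$, the minimum for $T(2)$ runs over $3\le v\le9$ instead
of $3\le v\le4651$.

(iii) For all $y\ge3$ we have $N(y)=3$, so $T(y)=\min\{J_3,J_4\}$ and
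$H(y)=2-2\Phi(y)$. The values $T(3)$ and $H(3)$ were previously found by a
computer search over $3\le v\le12375$.
\end{rem}

Section 2 deals with the Laplace distribution. Section 3 deduces Theorem
\ref{student} and Corollary \ref{original} from one lemma, which is proved
in Section 4.

\section{Proof of Theorem \ref{laplace}}

The variable $L=(X_{\mu,b}-\mu)/b$ has density $\frac12e^{-|x|}$, and
\[
P(X_{\mu,b}\le y\mu)=P\bigl(L\le(y-1)\mu/b\bigr).
\]
This is $\frac12$ when $y=1$. When $y\ne1$, the number $(y-1)\mu/b$ takes
every real value, so the infimum is $0$. This proves (i). For all $\mu$ and
$b$,
\[
P\bigl(|X_{\mu,b}-\mu|\ge\sqrt2\,by\bigr)=P\bigl(|L|\ge\sqrt2\,y\bigr)
=e^{-\sqrt2y}.
\]
This gives (iii), and (ii) follows because $L$ has no atoms.\eop

\section{Proof of Theorem \ref{student}}

By symmetry $P(X_v\le yE(X_v))=P(X_v\le0)=\frac12$, which is (i). Since
$X_v$ has no atoms,
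\begin{equation}\label{TH}
T(y)=\inf_{v\ge3}J_v,\qquad H(y)=1-\sup_{v\ge3}J_v.
\end{equation}
If $Z,Z_1,Z_2,\dots$ are independent standard normal variables, then $X_v$
has the law of $Z/\sqrt{(Z_1^2+\dots+Z_v^2)/v}$. So the law of large numbers
gives
\begin{equation}\label{limit}
J_v=P\Bigl(Z^2\le y^2\,\frac{Z_1^2+\dots+Z_v^2}{v-2}\Bigr)
\longrightarrow J_\infty\qquad(v\to\infty).
\end{equation}
The only other ingredient is the following lemma.

\begin{lemma}\label{key}
Let $v\ge3$ and $y>0$.\\
(a) If $y^2\le3$, then $J_{v+2}<J_v$.\\
(b) If $(v-2)y^2\ge3v$, then $J_{v+2}>J_v$.
\end{lemma}

\subsection{The case $y\in(0,\sqrt3\,]$}

By Lemma \ref{key}(a) and (\ref{limit}), both $J_3,J_5,\dots$ and
$J_4,J_6,\dots$ decrease to $J_\infty$. Hence $\inf_vJ_v=J_\infty$ and
$\sup_vJ_v=\max\{J_3,J_4\}$. By (\ref{TH}), this gives (ii) and (iii).\eop

\subsection{The case $y\in(\sqrt3,\infty)$}

Write $N=N(y)$. The condition $(v-2)y^2\ge3v$ is equivalent to $v\ge N$. By
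Lemma \ref{key}(b) and (\ref{limit}), both $J_N,J_{N+2},\dots$ and
$J_{N+1},J_{N+3},\dots$ increase strictly to $J_\infty$. Hence
\[
\inf_{v\ge N}J_v=\min\{J_N,J_{N+1}\}<J_\infty=\sup_{v\ge N}J_v.
\]
Including the indices $3\le v<N$ and using (\ref{TH}), we obtain (ii) and
(iii).\eop

\medskip
\noindent{\bf Proof of Corollary \ref{original}.}
Clearly $M(y)\ge4$. If $y>\sqrt3$, then (\ref{cutoff}) and $C_3>y^2$ give
\[
M(y)>\frac{2y^2}{y^2-3}+2>N(y)+1.
\]
So each minimum in the corollary contains every term of the corresponding
formula in Theorem \ref{student}. The extra terms cannot lower it: by
(\ref{TH}) and (\ref{limit}), $J_v\ge T(y)$ and $1-J_v\ge H(y)$ for all
$3\le v\le\infty$.\eop

\section{Proof of Lemma \ref{key}}

Substitute $x=y\sqrt{v/s}$ in $J_v=2\int_0^{y\sqrt{v/(v-2)}}f_v(x)\,dx$.
Since $dx=-\frac12y\sqrt v\,s^{-3/2}ds$,
\begin{equation}\label{rep}
J_v=\int_{v-2}^\infty g_v(s)\,ds,\qquad\text{where}\quad
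g_v(s):=c_v\,y\,\frac{s^{(v-2)/2}}{(s+y^2)^{(v+1)/2}},\quad s>0.
\end{equation}
The logarithmic derivative of $g_v$ is
\begin{equation}\label{logder}
\frac{g_v'(s)}{g_v(s)}=\frac{v-2}{2s}-\frac{v+1}{2(s+y^2)}
=\frac{(v-2)y^2-3s}{2s(s+y^2)}.
\end{equation}
From $c_{v+2}=\frac{v+1}{v}c_v$ we get
$g_{v+2}(s)=\frac{(v+1)s}{v(s+y^2)}\,g_v(s)$. Therefore
\[
\bigl(sg_v(s)\bigr)'
=\Bigl(\frac v2-\frac{(v+1)s}{2(s+y^2)}\Bigr)g_v(s)
=\frac v2\bigl(g_v(s)-g_{v+2}(s)\bigr).
\]
Integrate this over $[v,\infty)$. As $0<sg_v(s)\le c_vy/\sqrt s$, there is
no boundary term at infinity, and we find
\[
J_{v+2}=\int_v^\infty g_{v+2}(s)\,ds=\int_v^\infty g_v(s)\,ds+2g_v(v).
\]
Subtracting this from (\ref{rep}) yields
\begin{equation}\label{diff}
J_v-J_{v+2}=\int_{v-2}^{v}\bigl(g_v(s)-g_v(v)\bigr)\,ds.
\end{equation}

If $y^2\le3$, the numerator $(v-2)y^2-3s$ in (\ref{logder}) is negative for
$s>v-2$. Then $g_v$ is strictly decreasing on $[v-2,v]$, so the integral in
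(\ref{diff}) is positive. This proves (a).

If $(v-2)y^2\ge3v$, that numerator is positive for $s<v$. Then $g_v$ is
strictly increasing on $[v-2,v]$, so the integral is negative. This proves
(b).\eop

\begin{rem}
The formula for $J_{v+2}$ above is a form of the classical incomplete beta
recurrence (see \cite[Lemma 2.1]{ZLH24}). Likewise, (\ref{diff}) is a form
of the criterion obtained through hypergeometric functions in
\cite{SHS24,HST24,HHHL26}: the quantity $G(v,y)$ of \cite[(3.2)]{HHHL26} is
the average of $g_v/g_v(v)$ over $[v-2,v]$. What this note adds is the
choice of the variable $s$. It turns the criterion into a comparison between
the average of a function and its value at an endpoint, so it is enough to
locate the mode $(v-2)y^2/3$ of $g_v$. The mode passes the left endpoint
$v-2$ at $y=\sqrt3$ for every $v$, which explains the critical value.
\end{rem}

\end{document}
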